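# A Gromov–Wasserstein Stable Version of Bourgain's Embedding Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions on different metric spaces can be compared by embedding each one in Euclidean space with low distortion and solving an optimal transport (OT) problem up to rotations. Bourgain's theorem supplies the embeddings, but says nothing about how they depend on the space. We ask whether they can be chosen one space at a time so that nearby spaces receive nearby point clouds. For spaces whose atoms have mass at least $1/n$, we construct embeddings of optimal distortion $O(\log n)$ whose alignment cost is at most $(\log n)^{1+o(1)}$ times Sturm's Gromov–Wasserstein distance, with no additive error. A factor of order $\log n$ is necessary. For Mémoli's Gromov–Wasserstein distance, the best factor is $\sqrt n$ up to logarithms. The construction replaces Bourgain's random subsets by entropic OT plans from the space to itself.

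## 1 Introduction

Gromov–Wasserstein (GW) distances (Sturm, 2006; Mémoli, 2011) compare distributions that share no ground space. Alaya et al. (2020) propose instead to embed both spaces in Euclidean space, with the logarithmic distortion guaranteed by Bourgain (1985), and to transport one image onto a rotation of the other. Their sub-embedding robust Wasserstein cost (SERW) takes the worst pair of embeddings. Its fixed version (FSERW) uses embeddings chosen beforehand. Their upper bounds in terms of GW contain an additive term involving the moments of the measures, so they do not show that close spaces have small cost.

This raises the following question. *Can each space be given its own low-distortion embedding so that FSERW is bounded by a small multiple of a GW distance?*

For a single known pair of spaces, one can glue them and apply Bourgain's theorem to the union. The difficulty is that a fixed embedding must work against every other space. Bourgain's coordinates $d(x,A)$ are poorly suited to this. Take $n-1$ points at mutual distance $2$, and move a further point from distance $1$ to distance $2$ from all of them. This costs at most $n^{-1/2}$ in Sturm's distance, yet it changes $d(x,A)$ by $1$ for a constant fraction of all pairs $(x,A)$.

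The closest earlier stability results concern classical multidimensional scaling. Lim and Mémoli (2022) and Kroshnin et al. (2022) prove that it is stable under GW perturbations, but the latter show that it is not bi-Lipschitz even on spheres. For subsets of Euclidean space, Mémoli (2008) gives dimension-dependent Hölder comparisons between intrinsic distances and rigid alignment. Changing inputs also appear in online embeddings (Newman and Rabinovich, 2020) and dynamic embeddings (Banihashem et al., 2024), which respectively forbid moving points and bound update times. We know of no earlier embedding of general spaces with both polylogarithmic distortion and a polylogarithmic stability constant for Sturm's distance.

Our contributions, for spaces with atoms of mass at least $1/n$, are the following.

- We construct embeddings of distortion $O(\log n)$ for which FSERW is at most $\log n\cdot e^{O(\sqrt{\log\log n})}$ times Sturm's distance (Theorem 1).
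- We prove that this constant must be $\Omega(\log n)$, and we determine the constant for Mémoli's distance up to logarithms.
- We show that a two-sided comparison with Sturm's distance loses a factor of order $\sqrt n$, and that the lower bound on masses cannot be replaced by a bound on cardinality.

Section 2 fixes the definitions. Section 3 gives the construction and the results. All proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal M$ be the class of finite metric measure spaces (mm-spaces) $X=(X,d_X,\mu)$, where $\mu$ is a probability measure of full support. Let $\mathcal M_n$ consist of those whose atoms all have mass at least $1/n$. It contains every empirical measure of at most $n$ samples. Couplings are denoted by $\Pi(\mu,\nu)$ and closed balls by $B(x,r)$. We write $[t]_0^1=\min(1,\max(0,t))$. The letter $C$ denotes absolute constants that may change from line to line.

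**Gromov–Wasserstein distances.** Mémoli's distance is given by
$$\mathcal{GW}^2(X,Y)=\inf_{\pi\in\Pi(\mu,\nu)}\iint|d_X(x,x')-d_Y(y,y')|^2\,d\pi(x,y)\,d\pi(x',y').$$
Sturm's distance $\mathbb D(X,Y)$ is the infimum of $\mathcal W_2(\mu,\nu)$ over pseudometrics on $X\sqcup Y$ that extend $d_X$ and $d_Y$. We use the following elementary facts.

**Lemma 1.** *$\mathbb D(X,Y)$ is the infimum of $\|\delta\|_{L^2(\pi)}$ over couplings $\pi$ and functions $\delta\ge0$ on $\operatorname{supp}\pi$ such that*
$$|d_X(x,x')-d_Y(y,y')|\le\delta(x,y)+\delta(x',y').$$
*If $X\in\mathcal M_n$, then $\mathbb D(X,Y)\le\sqrt n\,\mathcal{GW}(X,Y)$.*

**Metric embedding.** An *embedding rule* assigns to each mm-space $X$ a map $\phi_X:X\to\ell_2$. It is *non-contracting* on a class if $\|\phi_X(x)-\phi_X(x')\|\ge d_X(x,x')$ throughout the class. It has *distortion* $\tau$ there if, in addition, every $\phi_X$ is $\tau$-Lipschitz.

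**Definition 1.** The FSERW cost of an embedding rule is given by
$$\widetilde{\mathcal S}^2(X,Y)=\inf_{\pi\in\Pi(\mu,\nu)}\ \inf_{U\text{ orthogonal}}\int\|\phi_X(x)-U\phi_Y(y)\|^2\,d\pi(x,y).$$

If both images lie in $\mathbb R^d$, one may take $U\in O(d)$. Indeed, the cost is affine in the compression of $U$ to $\mathbb R^d$, and every contraction is an average of orthogonal matrices. Compared with Alaya et al. (2020), we omit the factors $1/2$ and fix no base point.

**Remark 1.** The embeddings have to be fixed for the question to have a positive answer. The admissible embeddings in SERW are invariant under $\psi\mapsto-\psi$. Averaging the costs of $\psi$ and $-\psi$ shows that squared SERW is at least half the sum of the two second moments, even when $X=Y$. Thus SERW does not vanish on the diagonal, contrary to the distance property stated by Alaya et al. We rely on none of their results.

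## 3 Stable metric measure embedding for distribution alignment

In the example of the introduction, one light point influences all the others. We prevent this by building the coordinates from symmetric kernels with bounded row sums, so that the total influence of a point is proportional to its mass.

Fix $n\ge3$, and put $q=\log_2(n+1)$ and $R=2^{100}$. We make no effort to optimize constants. We work on a finite probability space $(\Omega,\mu)$ with a pseudometric $d$. Unmarked norms of functions are $L^2(\mu)$ norms. Perturbations take the form suggested by Lemma 1.

**Assumption 1.** The pseudometric is $d^t=(1-t)d^0+td^1$ for $t\in[0,1]$, where $d^0,d^1$ are pseudometrics and $|d^1(x,y)-d^0(x,y)|\le\delta(x)+\delta(y)$. A dot denotes a derivative in $t$.

### 3.1 Damped entropic self-transport

Fix a scale $r>0$, an exponent $g\ge4$ and a weight $\chi:\Omega\to[0,1]$. Set
$$\sigma=\chi^2\mu,\qquad c(x,y)=g\log\Big(1+\frac{d(x,y)}r\Big),\qquad\theta(s)=\frac{\sqrt{g^2+s^2}-g}{10}.$$
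For $f:\Omega\to\mathbb R$, define
$$P(x,y)=e^{f(x)+f(y)+\theta(f(x)-f(y))-c(x,y)},\qquad b_{xy}=1+\theta'(f(x)-f(y)).$$
The kernel $P$ is symmetric, $0.9\le b_{xy}\le1.1$, and $b_{xy}+b_{yx}=2$. We choose $f$ so that
$$\frac1ne^{2f(x)}+\int b_{xy}P(x,y)\,d\sigma(y)=1\qquad\text{for every }x\in\Omega.\tag{1}$$

Without $\theta$ and the first term, this is symmetric Sinkhorn scaling, whose robustness to noise was studied by Landa et al. (2021). The first term makes our estimates insensitive to small atoms. The damping $\theta$ is needed because the kernel need not be positive semidefinite, so the linearized Sinkhorn equation can be almost singular.

**Lemma 2.** *Equation (1) has a unique solution. It is a $C^1$ function of $(c,\chi)$ and satisfies*
$$|f(x)-f(x')|\le2c(x,x'),\qquad\int P(x,y)\,d\sigma(y)\le\tfrac{10}9.\tag{2}$$

Let hats denote the same objects with exponent $10g$. Put $u=-2f/\log2$ and
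$$\zeta(x)=\Big[\frac{u(x)-\hat u(x)}g-50\Big]_0^1,\qquad m_k(x)=\log_2\Big(\sigma(B(x,2^kr))+\frac1n\Big).$$
By (2), $\zeta$ is $C/r$-Lipschitz. It detects whether volume grows quickly around $x$ or the kernel is concentrated near $x$.

**Lemma 3.**

*(a) If $\zeta(x)>0$, then $m_k(x)-m_0(x)>5g+gk/5$ for some integer $k\ge0$.*

*(b) If $\zeta(x)<1$ and $\sigma(\{x\})\ge1/n$, then $\int_{B(x,Rr)}\hat P(x,y)\,d\sigma(y)\ge1/3$.*

The next lemma is the main stability estimate.

**Lemma 4.** *Under Assumption 1, let $\chi$ be Lipschitz in $t$, and set $Q=g\|\chi\delta\|^2+r^2\|\dot\chi\|^2$. For almost every $t$,*
$$r^2\|\chi\dot\zeta\|^2\le CQ,\qquad r^2\iint\Big(\partial_t\sqrt{\hat P}\Big)^2d\sigma\,d\sigma\le CgQ.$$

### 3.2 The embedding rule

From now on, $r$ ranges over $2^{\mathbb Z}$. We first select $O(q)$ scales for each point. Let $K(s)=1/(1+s^2)$ and $\gamma=K(8R)^2/128$, and define
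$$V_r(x)=\frac1n+\int K\Big(\frac{d(x,y)}r\Big)d\mu(y),\qquad G_r=\log_2\frac{V_{2r}}{V_r},\qquad\chi_{r,0}=\Big[\frac{G_r}\gamma-1\Big]_0^1.$$

**Lemma 5.**

*(a) The function $\chi_{r,0}$ is $C/r$-Lipschitz. Each $x$ has $\chi_{r,0}(x)>0$ for at most $Cq$ scales.*

*(b) If $x,x'$ have mass at least $1/n$ and $2r\le d(x,x')\le8Rr$, then $\chi_{r,0}$ equals $1$ at one of them.*

*(c) Under Assumption 1, $\sum_rr^2\|\dot\chi_{r,0}\|^2\le Cq\|\delta\|^2$ for almost every $t$.*

Let $g_i=2^{i+2}$, let $I$ be the least positive integer with $g_I\ge q$, and put $a=\lceil\sqrt I\rceil$. For $i=0,\dots,I$, apply Section 3.1 with $(r,g_i,\chi_{r,i})$ to obtain $\hat P_{r,i}$ and $\zeta_{r,i}$. The next weight is
$$\chi_{r,i+1}=\begin{cases}\chi_{r,i}\max(\zeta_{r,i},2^{-a})&\text{if $a$ divides }i+1,\\ \chi_{r,i}&\text{otherwise.}\end{cases}$$
Thus points with slow volume growth receive little weight at large exponents. Each update amplifies perturbations by a constant factor, which is why we update only once every $a$ steps.

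**Definition 2.** Put $\alpha_{r,0}=\chi_{r,0}$ and $\alpha_{r,i}=\chi_{r,i}\zeta_{r,i-1}$ for $i\ge1$. Define $\psi_{r,i}(x)\in L^2(\mu)$ and $\phi$ by
$$\psi_{r,i}(x)(y)=\Big[R+1-\frac{d(x,y)}r\Big]_0^1\sqrt{\hat P_{r,i}(x,y)}\;\chi_{r,i}(y),$$
$$\phi(x)=16R\bigoplus_r\bigoplus_{i=0}^Ir\,\alpha_{r,i}(x)\,\psi_{r,i}(x).$$
For an mm-space $X$, the map $\phi_X$ is $\phi$ followed by a linear isometry of the span of its image into $\mathbb R^{|X|}$.

Only finitely many summands are nonzero, by Lemma 5(a). The next lemma charges each scale to the growth of volume, an idea due to Fakcharoenphol et al. (2004) and Krauthgamer et al. (2005). The maps $\psi_{r,i}$ play the role of the partitions of unity of Lee and Naor (2005).

**Lemma 6.** *For every $x$ and $i$,*
$$\sum_r\alpha_{r,i}(x)^2\le\frac{Cq}{g_i},\qquad\sum_r\chi_{r,i}(x)^2\le\frac{C2^aq}{g_i}.$$

### 3.3 Cost relation between FSERW and GW distances

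**Theorem 1.** *The rule of Definition 2 has the following properties for all $X,Y\in\mathcal M$.*

*(i) The map $\phi_X$ is $C\log n$-Lipschitz.*

*(ii) If $x,x'$ have mass at least $1/n$, then $\|\phi_X(x)-\phi_X(x')\|\ge d_X(x,x')$.*

*(iii) With $L_n=\log n\cdot e^{C\sqrt{\log\log n}}$,*
$$\widetilde{\mathcal S}(X,Y)\le L_n\,\mathbb D(X,Y).$$

The distortion on $\mathcal M_n$ is therefore $O(\log n)$, which is optimal even without a stability requirement (Linial et al., 1995). No constant depends on the ratio between the largest and smallest distances. For two samples from one metric space, (iii) bounds the alignment cost by $L_n$ times their $\mathcal W_2$ distance. Lemma 1 gives the following consequence.

**Corollary 1.** *If $X\in\mathcal M_n$ and $Y\in\mathcal M$, then $\widetilde{\mathcal S}(X,Y)\le\sqrt n\,L_n\,\mathcal{GW}(X,Y)$.*

### 3.4 Limits of fixed embeddings

**Theorem 2.** *Let $n$ be sufficiently large, and consider any non-contracting rule on $\mathcal M_n$.*

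*(a) If $\widetilde{\mathcal S}\le L\,\mathbb D$, then $L\ge C^{-1}\log n$.*

*(b) If $\widetilde{\mathcal S}\le L\,\mathcal{GW}$, then $L\ge\sqrt{n/8}$.*

*(c) If $\mathbb D/L'\le\widetilde{\mathcal S}\le L\,\mathbb D$, then $LL'\ge\sqrt{(n-1)/2}$.*

Finally, stable embeddings are governed by the smallest mass, whereas Bourgain's theorem depends only on the number of points. The proof adapts the online lower bound of Newman and Rabinovich (2020).

**Proposition 1.** *Suppose that a rule has distortion $\tau$ on all mm-spaces with at most $n$ points, and satisfies $\widetilde{\mathcal S}\le L\,\mathbb D$ there for some finite $L$. Then $\tau\ge\sqrt{\lfloor n/2\rfloor}$.*

## 4 Conclusion

Embeddings of optimal distortion can be fixed separately for each space, and their best stability constant for Sturm's distance is $(\log n)^{1+o(1)}$. We have not determined whether the factor $e^{O(\sqrt{\log\log n})}$ can be removed. The construction uses dimension $|X|$ and very large constants, so we do not propose it as a practical algorithm.

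## A Proofs

### A.1 Proof of Lemma 1

Given a pseudometric on $X\sqcup Y$, take $\delta(x,y)$ to be the distance between $x$ and $y$. Conversely, given $\delta$, define cross distances by
$$\min_{(x',y')\in\operatorname{supp}\pi}\big(d_X(x,x')+\delta(x',y')+d_Y(y',y)\big).$$
The hypothesis on $\delta$ gives the triangle inequalities, and these distances are at most $\delta$ on $\operatorname{supp}\pi$.

For the second claim, let $\Delta(\omega,\omega')=|d_X(x,x')-d_Y(y,y')|$ for $\omega=(x,y)$ and $\omega'=(x',y')$. Every $\omega''$ in the fibre over $x'$ satisfies
$$\Delta(\omega,\omega')\le\Delta(\omega,\omega'')+\Delta(\omega',\omega'').$$
This fibre has mass at least $1/n$. Averaging over it and using Cauchy–Schwarz shows that $\delta(\omega)=\sqrt n\,\|\Delta(\omega,\cdot)\|_{L^2(\pi)}$ is admissible. ∎

### A.2 Proof of Lemma 2

On $\operatorname{supp}\sigma$, (1) is the critical point equation of
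$$\frac12\iint P\,d\sigma\,d\sigma+\int\Big(\frac{e^{2f}}{2n}-f\Big)d\sigma.$$
This functional is coercive and has positive definite Hessian, since $\theta$ is convex. It therefore has exactly one critical point. Put
$$T_x(s)=\frac{e^{2s}}n+\int\big(1+\theta'(s-f(y))\big)\,e^{s+f(y)+\theta(s-f(y))-c(x,y)}\,d\sigma(y).$$
Every term has logarithmic derivative at least $0.9$ in $s$. Hence $T_x(f(x))=1$ also determines $f$ off the support.

The Jacobian of (1) in $f$ is block triangular. One diagonal block is the Hessian with rescaled rows, and the other is diagonal and positive. The implicit function theorem gives the $C^1$ dependence.

Since $c$ is a pseudometric, $T_x\ge e^{-c(x,x')}T_{x'}$. If $f(x)\ge f(x')$, it follows that
$$1\ge e^{-c(x,x')}e^{0.9(f(x)-f(x'))}.$$
This proves the first bound in (2). The second follows from $b_{xy}\ge0.9$. ∎

### A.3 Proof of Lemma 3

Write $p_x(dy)=b_{xy}P(x,y)\sigma(dy)$. We first prove that
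$$p_x\{f\ge f(x)+h\}\le2^ge^{-0.9h}\qquad(h\ge0).\tag{3}$$
Call this set $S$, assume it is nonempty, and let $y\in S$ be nearest to $x$. For $z\in S$ we have $d(y,z)\le2d(x,z)$, so $e^{-c(y,z)}\ge2^{-g}e^{-c(x,z)}$. Thus $1=T_y(f(y))\ge2^{-g}e^{0.9h}p_x(S)$, which is (3).

Fix $x$ and omit it from $u$ and $m_k$. On $B(x,2^kr)$, (2) gives
$$P(x,y)\ge e^{2f(x)-3c(x,y)}\ge2^{-u-3g(k+1)}.$$
Inserting this into (1) yields
$$m_k\le u+3gk+4g.\tag{4}$$

Let $A_0=B(x,r)$ and $A_k=B(x,2^kr)\setminus B(x,2^{k-1}r)$ for $k\ge1$. Put $w_0=p_x(A_0)+e^{2f(x)}/n$ and $w_k=p_x(A_k)$ for $k\ge1$, so that $\sum_kw_k=1$.

Take $h=\frac12g(k+4)\log2$ in (3). The exceptional set has $p_x$-mass at most $2^{-g(0.8+0.45k)}\le2^{-k-3}$. At the other points of $A_k$,
$$b_{xy}P(x,y)\le1.1\cdot2^{-u}e^{1.1h}2^{-g(k-1)}\le2^{-u+4g-0.45gk}.$$
Therefore
$$w_k\le2^{-k-3}+2^{m_k-u+4g-0.45gk}.\tag{5}$$

**(a)** Since $\sum_k w_k=1$, the last term of (5) is at least $2^{-k-2}$ for some $k$. As $g\ge4$, this gives $u\le m_k+5g-gk/5$. By (4) with exponent $10g$, we have $\hat u\ge m_0-40g$. If $\zeta(x)>0$, then
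$$50g<u-\hat u\le m_k-m_0+45g-gk/5.$$

**(b)** Here $u-\hat u<51g$. Combining (5) with exponent $10g$ and (4) with exponent $g$ gives
$$\hat w_k\le2^{-k-3}+2^{g(95-1.5k)}.$$
Hence $\sum_{k>100}\hat w_k\le1/4$. Also $e^{2\hat f(x)}/n\le\hat p_x(\{x\})$, because $\sigma(\{x\})\ge1/n$. Thus $\hat p_x(B(x,Rr))\ge3/8$, and $\hat b_{xy}\le1.1$ gives the claim. ∎

### A.4 Proof of Lemma 4

By Lemma 2, all the quantities are Lipschitz in $t$. Put
$$v_x=\dot f(x),\qquad Z=b_{xy}v_x+b_{yx}v_y,\qquad\theta''=\theta''(f(x)-f(y)).$$
Let $\lambda=2\dot\chi/\chi$ where $\chi>0$, and $\lambda=0$ elsewhere. Then $\dot\sigma=\lambda\sigma$, $\|\lambda\|_{L^2(\sigma)}\le2\|\dot\chi\|$, and $\partial_t\log P=Z-\dot c$. All integrals in this proof are with respect to $\sigma$.

**Step 1. Energy identity.** Differentiating (1) gives
$$\frac2ne^{2f(x)}v_x+\int P\,\big[b_{xy}(Z-\dot c+\lambda(y))+\theta''\,(v_x-v_y)\big]\,d\sigma(y)=0.$$
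Multiply by $v_x$, integrate, and symmetrize:
$$H:=\frac2n\int e^{2f}v^2+\frac12\iint P\big[Z^2+\theta''\,(v_x-v_y)^2\big]=\frac12\iint PZ\dot c-\iint b_{xy}P\,v_x\lambda(y).\tag{6}$$

**Step 2. Coercivity.** We show that $\int v^2\le CgH$. By (1),
$$\int v^2\le\frac H2+\iint b_{xy}P\,v_x^2.$$
Split the double integral into three regions, and note that (3) with $h=2g$ gives a bound below $1/50$.

- Where $f(y)\ge f(x)+2g$, the contribution is at most $\frac1{50}\int v^2$.
- Where $|f(x)-f(y)|<2g$, we have $\theta''\ge1/(120g)$. Since $2v_x=Z+b_{yx}(v_x-v_y)$, the contribution is at most $CgH$.
- Where $f(x)\ge f(y)+2g$, we have $b_{xy}\ge1\ge b_{yx}$. Hence $b_{xy}v_x^2\le(Z-b_{yx}v_y)^2\le2Z^2+2b_{yx}v_y^2$. Applying (3) at $y$ bounds the contribution by $4H+\frac2{50}\int v^2$.

Absorbing $\frac3{50}\int v^2$ into the left side proves the claim.

**Step 3. Conclusion.** We have $|\dot c|\le(g/r)(\delta(x)+\delta(y))$. Symmetry and (2) give
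$$\iint P\dot c^2\le Cg^2r^{-2}\|\chi\delta\|^2.$$
Cauchy–Schwarz in (6), together with (2) and Step 2, yields
$$H\le C\sqrt H\Big(\frac gr\|\chi\delta\|+\sqrt g\,\|\dot\chi\|\Big).$$
Thus $r^2H\le CgQ$. It follows that
$$r^2\|\chi\dot f\|^2\le Cg^2Q,\qquad r^2\iint\big(\partial_t\sqrt P\big)^2=\frac{r^2}4\iint P(Z-\dot c)^2\le CgQ.$$
The same bounds hold with exponent $10g$. Since $|\dot\zeta|\le C(|\partial_tf|+|\partial_t\hat f|)/g$, the lemma follows. ∎

### A.5 Proof of Lemma 5

Write $K_{xy}=K(d(x,y)/r)$. We have $0\le G_r\le2$, and telescoping gives $\sum_rG_r(x)\le q$. The inequalities $K(s/2)-K(s)\ge\frac34K(s)(1-K(s))$ and $2^G-1\le\frac32G$ on $[0,2]$ imply
$$\int K_{xy}(1-K_{xy})\,d\mu(y)\le2G_r(x)V_r(x).\tag{7}$$
From $1+(s+s')^2\le2(1+s^2)(1+s'^2)$ we obtain
$$K_{xz}\ge\tfrac12K_{xy}K_{yz},\qquad V_r(x)\ge\tfrac12K_{xy}V_r(y).\tag{8}$$

**(a)** Since $|(\log K)'|\le1$, the function $\log V_r$ is $1/r$-Lipschitz. At most $q/\gamma$ scales have $G_r(x)>\gamma$.

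**(b)** Every $z$ satisfies $1-K_{xz}\ge1/2$ or $1-K_{x'z}\ge1/2$. With $\beta=K(8R)/2$, (8) gives $K_{x'z}/V_r(x')\ge\beta^2K_{xz}/V_r(x)$. By (7) and $\mu(\{x\})\ge1/n$,
$$2G_r(x)+2G_r(x')\ge\frac{\beta^2}2\cdot\frac{V_r(x)-1/n}{V_r(x)}\ge\frac{\beta^2}4.$$
So one of the two values is at least $\beta^2/16=2\gamma$.

**(c)** We have $(K')^2=4K^3(1-K)$. Cauchy–Schwarz gives
$$r^2\big(\partial_t\log V_r(x)\big)^2\le8\int\frac{K_{xy}^2(1-K_{xy})}{V_r(x)}\big(\delta(x)^2+\delta(y)^2\big)\,d\mu(y).$$
For the term with $\delta(y)$, use $K_{xy}/V_r(x)\le2/V_r(y)$. Integrating in $x$ and applying (7) gives
$$r^2\|\partial_t\log V_r\|^2\le C\int G_r\delta^2\,d\mu.$$
Summing over $r$ proves the claim. ∎

### A.6 Proof of Lemma 6

Fix $x$ and $i$, and write $g=g_i$. We first show that
$$\sum_{r:\ \zeta_{r,i}(x)>0}\chi_{r,0}(x)^2\le Cq/g.\tag{9}$$
For an integer $l\ge1$, let $J_l$ be the finite set of integers $j$ such that $r=2^j$ satisfies $\zeta_{r,i}(x)>0$ and $\chi_{r,0}(x)>2^{-l}$. The left side of (9) is at most $\sum_l4^{1-l}|J_l|$, so it suffices to prove $|J_l|\le Clq/g$. For $l>g$ this follows from Lemma 5(a). Suppose $l\le g$.

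The function $M(j)=\log_2(\mu(B(x,2^j))+1/n)$ is nondecreasing, with total increase at most $q$. Let $j\in J_l$. By Lemma 5(a), there is an absolute positive integer $l_0$ such that $\chi_{r,0}\ge2^{-l-1}$ on $B(x,2^{j-l-l_0})$. The recursion gives $\chi_{r,i}\ge2^{-i}\chi_{r,0}$. For $\sigma=\chi_{r,i}^2\mu$, we therefore have $m_k\le M(j+k)$ and
$$m_0\ge M(j-l-l_0)-2(l+1+i)\ge M(j-l-l_0)-4g.$$
Lemma 3(a) provides $k\ge0$ with
$$M(j+k)-M(j-l-l_0)\ge g(k+1)/5.$$

Thus $j$ lies in an integer interval over which $M$ increases by at least $g/(5(l+l_0+1))$ times the number of its points. A minimal subfamily of these intervals covering $J_l$ has overlap at most two. Hence $|J_l|\le10(l+l_0+1)q/g$, and (9) follows.

The bound on $\alpha_{r,i}$ follows from (9) at index $i-1$, or from Lemma 5(a) when $i=0$.

Finally, let $N_i=g_i\sum_r\chi_{r,i}(x)^2$. Then $N_0\le Cq$, and the recursion and (9) give
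$$N_{(j+1)a}\le2^a4^{-a}N_{ja}+Cq.$$
So $N_{ja}\le Cq$ for all $j$. Between updates, $N_i$ grows by a factor of at most $2^a$. ∎

### A.7 Proof of Theorem 1

**(i)** By (2), $\|\psi_{r,i}(x)\|^2\le10/9$, and $\log\hat P_{r,i}(x,y)$ is $Cg_i/r$-Lipschitz in $x$. The inequality $|\sqrt s-\sqrt{s'}|\le\frac12|\log s-\log s'|(\sqrt s+\sqrt{s'})$ and (2) then give
$$\|\psi_{r,i}(x)-\psi_{r,i}(x')\|\le Cg_i\,d(x,x')/r.$$
The function $\alpha_{r,i}$ is a product of at most $i+2$ functions that are $[0,1]$-valued and $C/r$-Lipschitz. It is nonzero at $x$ or $x'$ for at most $Cq$ scales. By Lemma 6,
$$\frac{\|\phi(x)-\phi(x')\|^2}{d(x,x')^2}\le C\sum_{i=0}^I\Big(g_i^2\sum_r\alpha_{r,i}(x)^2+(i+2)^2q\Big)\le Cq\sum_{i=0}^Ig_i\le Cq^2.$$

**(ii)** Choose $r$ with $4Rr\le d(x,x')<8Rr$. By Lemma 5(b), we may assume $\chi_{r,0}(x)=1$. Since $m_k-m_0\le q\le g_I$, Lemma 3(a) shows that $\zeta_{r,I}=0$.

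Let $i$ be the first index with $\zeta_{r,i}(x)<1$. Then $\chi_{r,i}(x)=\alpha_{r,i}(x)=1$, and Lemma 3(b) gives $\|\psi_{r,i}(x)\|^2\ge1/3$. The functions $\psi_{r,i}(x)$ and $\psi_{r,i}(x')$ have disjoint supports. Therefore
$$\|\phi(x)-\phi(x')\|\ge16Rr/\sqrt3\ge d(x,x').$$

**(iii)** The proof has three steps.

**Step 1. A common space.** Take $\pi$ and $\delta$ as in Lemma 1. Give $\Omega=\operatorname{supp}\pi$ the measure $\pi$, and let $d^0,d^1$ be the pullbacks of $d_X,d_Y$. Assumption 1 holds. Let $\phi^t$ be the map of Definition 2 for $d^t$.

By uniqueness in Lemma 2, all the objects at $t=0$ are pullbacks of those for $X$. Pullback is a linear isometry of $L^2$ spaces, so $\phi^0(x,y)$ and $\phi_X(x)$ have the same Gram matrix. The same holds for $\phi^1(x,y)$ and $\phi_Y(y)$. Consequently,
$$\widetilde{\mathcal S}(X,Y)\le\|\phi^1-\phi^0\|_{L^2(\pi)}.$$

**Step 2. Variation of the weights.** For fixed $r$ and $i$, all the objects are Lipschitz in $t$, by induction and Lemma 2. For almost every $t$, set
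$$E_i=\sum_rr^2\|\dot\chi_{r,i}\|^2,\qquad Q_i=E_i+g_i\sum_r\|\chi_{r,i}\delta\|^2.$$
Lemmas 4, 5 and 6 give
$$\sum_rr^2\|\chi_{r,i}\dot\zeta_{r,i}\|^2\le CQ_i,\qquad E_0\le Cq\|\delta\|^2,\qquad Q_i\le E_i+C2^aq\|\delta\|^2.$$
At an update, $|\dot\chi_{r,i+1}|\le|\dot\chi_{r,i}|+\chi_{r,i}|\dot\zeta_{r,i}|$, so $E_{i+1}\le CQ_i$. At every other step, $E_{i+1}=E_i$. There are at most $I/a$ updates before step $I$. Hence
$$\max_{i\le I}Q_i\le Q^*:=C^{1+I/a}\,2^aq\,\|\delta\|^2.$$

**Step 3. Variation of the coordinates.** Differentiate the four factors of $r\alpha_{r,i}(x)\psi_{r,i}(x)(y)$. Square each resulting term, integrate in $(x,y)$ and sum over $r$. Using $\alpha_{r,i}\le\chi_{r,i}$, symmetry and (2), we obtain the following bounds.

- The amplitude contributes at most $C\sum_rr^2\|\dot\alpha_{r,i}\|^2\le CQ^*$. For $i\ge1$ this uses $|\dot\alpha_{r,i}|\le|\dot\chi_{r,i}|+\chi_{r,i-1}|\dot\zeta_{r,i-1}|$.
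- The distance cutoff has derivative at most $(\delta(x)+\delta(y))/r$ in absolute value. It contributes at most $C\sum_r\|\chi_{r,i}\delta\|^2\le CQ^*$.
- The factor $\sqrt{\hat P_{r,i}}$ contributes at most $Cg_iQ^*$, by Lemma 4.
- The factor $\chi_{r,i}(y)$ contributes at most $CE_i$, since (2) holds at every $y\in\Omega$.

Summing over $i$, every finite set of coordinates of $\phi^t$ has squared speed at most $CqQ^*$ in $L^2(\pi)$. Only finitely many coordinates are nonzero at the endpoints. Integrating in $t$ gives
$$\|\phi^1-\phi^0\|_{L^2(\pi)}^2\le C^{1+I/a}\,2^aq^2\|\delta\|^2.$$
Since $a=\lceil\sqrt I\rceil$ and $I\le C\log\log n$, taking the infimum over $\pi$ and $\delta$ finishes the proof. ∎

### A.8 Proof of Theorem 2

**(a)** Take a cubic expander on vertices $1,\dots,N$, with $n^{1/5}/2\le N\le n^{1/5}$. Every Euclidean embedding of its path metric has distortion $\Omega(\log N)$ (Linial et al., 1995). Put $\varepsilon=1/n$, and give vertex $j$ the mass
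$$w_j=\frac{2j(1-\varepsilon)}{N(N+1)}.$$
These masses and their pairwise differences are at least $N^{-2}>2\varepsilon$.

Regard the edges as unit segments. For a point $z$ of this metric graph, let $X_z\in\mathcal M_n$ consist of the vertices together with an extra mass $\varepsilon$ at $z$. Then $\mathbb D(X_z,X_{z'})\le\sqrt\varepsilon\,d(z,z')$. Write $\phi_z=\phi_{X_z}$.

Fix $z$, let $z'\to z$, and rotate the cloud of $X_{z'}$ by an optimal $U$. Each of its points lies within $o(1)$ of an atom of the cloud of $X_z$. Assign it to that nearest atom. The mass assigned to an atom converges to the mass of that atom and takes finitely many values, so the two are eventually equal. The assignment is then a coupling, and it is optimal.

By non-contraction, distinct vertices are assigned to distinct atoms. Their masses force $j$ to be assigned to $j$, and hence $z'$ to $z$. Thus, for $z'$ near $z$,
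$$\varepsilon\|\phi_z(z)-U\phi_{z'}(z')\|^2+\sum_jw_j\|\phi_z(j)-U\phi_{z'}(j)\|^2\le L^2\varepsilon\,d(z,z')^2.$$
This holds at every $z$. Along edges, it follows that $z\mapsto\|\phi_z(z)-\phi_z(j)\|$ is $2L$-Lipschitz, and that $z\mapsto\|\phi_z(i)-\phi_z(j)\|$ has Lipschitz constant at most $2LN\sqrt\varepsilon\le2L/N$.

Let $ij$ be an edge. The first function vanishes at $z=j$, so $\|\phi_i(i)-\phi_i(j)\|\le2L$. Moving $z$ from $i$ to vertex $1$, along a path of length at most $N$, gives $\|\phi_1(i)-\phi_1(j)\|\le4L$. Hence $\phi_1$ embeds the expander with distortion at most $4L$.

**(b)** Let $X$ be uniform on $n$ points at mutual distance $1$, and obtain $Y$ by merging two of them. Then $\mathcal{GW}^2(X,Y)\le2/n^2$. After any rotation, at most one point of $\phi_X(X)$ is at distance less than $1/2$ from the image of the merged atom. That atom has mass $2/n$, so $\widetilde{\mathcal S}^2(X,Y)\ge1/(4n)$.

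**(c)** Align several clouds optimally with the cloud of a space $Y_0$, and glue the couplings. This produces vectors $\xi_j$ in a Hilbert space with $\|\xi_j-\xi_0\|=\widetilde{\mathcal S}(Y_j,Y_0)$ and $\|\xi_i-\xi_j\|\ge\widetilde{\mathcal S}(Y_i,Y_j)$. Hence $\widetilde{\mathcal S}$ is a pseudometric, and for probability weights $\lambda_j$ it satisfies the standard inequality of nonnegative curvature,
$$\sum_{i,j}\lambda_i\lambda_j\widetilde{\mathcal S}^2(Y_i,Y_j)\le2\sum_j\lambda_j\widetilde{\mathcal S}^2(Y_j,Y_0).\tag{10}$$

Take a uniform space on $\{0,\dots,n-1\}$ with distinct distances in $(1,2)$. For small $h\in\mathbb R^{n-1}$, obtain $X_h$ by adding $h_j$ to $d(0,j)$. For any gluing of two such spaces, some optimal coupling is a permutation. Permutations other than the identity have cost bounded away from zero. Lemma 1 therefore gives, near $0$,
$$\frac{\|h-h'\|_\infty}{\sqrt{2n}}\le\mathbb D(X_h,X_{h'})\le\frac{\|h-h'\|_\infty}{\sqrt n}.$$

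Kirchheim (1994) proved that a Lipschitz map $F$ from an open subset of Euclidean space into a metric space admits, at almost every $h$, a seminorm $\rho$ with
$$\operatorname{dist}(F(h+v),F(h+w))=\rho(v-w)+o(|v|+|w|).$$
Apply this to $h\mapsto X_h$ with the distance $\widetilde{\mathcal S}$. Then $\rho$ inherits (10). Use the centre $0$ and the points $v,-v,w$ with weights $\frac{1-s}2,\frac{1-s}2,s$, and let $s\to0$. This gives
$$\rho(w+v)^2+\rho(w-v)^2\le2\rho(v)^2+2\rho(w)^2.$$
Applying this to $w+v$ and $w-v$ gives the reverse inequality, so $\rho$ comes from an inner product. Averaging over signs,
$$\frac{n-1}{2nL'^2}\le\sum_j\rho(e_j)^2=\mathbb E\,\rho\Big(\sum_j\pm e_j\Big)^2\le\frac{L^2}n.\qquad∎$$

### A.9 Proof of Proposition 1

Start with two points of different masses. Suppose that the current space has distinct masses and a pair $x,y$, at distance $\ell$, that its embedding stretches by a factor $s$. Add two points, each joined to $x$ and $y$ by edges of length $\ell/2$, and take the path metric. The old distances are unchanged, and the new points are at distance $\ell$ from each other. Give them masses $\varepsilon$ and $2\varepsilon$, and rescale the old masses.

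As $\varepsilon\to0$, the new space converges to the old one in $\mathbb D$. After rotation, each old point approaches an atom of the old cloud. Non-contraction makes these atoms distinct, and the distinct masses identify them. So the stretch of $x,y$ tends to $s$.

In a Euclidean quadrilateral, the sum of the squared sides is at least the sum of the squared diagonals. One of the four new edges therefore has squared stretch at least $s^2+1-o(1)$. Iterating with sufficiently small masses gives $\tau^2\ge k$ whenever $2k\le n$. ∎
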